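# Near-Optimal Two-Threshold Policies for Two-Observer Detection with Signaling and an Extendable Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential testing of a binary hypothesis by two observers with conditionally independent observations. The first observer to stop sends one bit to the other, who makes the final decision. Nayyar and Teneketzis showed that four thresholds per time step describe optimal policies, and that Wald's two thresholds need not. We show that two thresholds suffice up to an explicit loss, provided the deadline is absent or can be extended. Until a message arrives, an observer stops *between* the two thresholds and continues outside them. Let $K$ be the cost per step of running both observers, $W$ the largest error penalty, and $\mathcal J^*\ge K$ the optimal cost. For all observation laws the loss is at most $\min\{\mathcal J^*+K,\ 38(\ell^2K^2\mathcal J^*)^{1/3}\}$, where $\ell=\lceil\log_2(2W/\mathcal J^*)\rceil$. For fixed informative i.i.d. observations with finite-variance log-likelihood ratios and a growing symmetric penalty, the loss is $O((\mathcal J^*)^{1/4})$. Examples with time-varying laws show that the first term of the minimum is asymptotically sharp, even with three thresholds, and that the second is sharp up to a logarithmic factor. They also show that Wald-type rules can lose an unbounded factor.

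## I. Introduction

In decentralized detection, sensors with different data and limited means of communication must reach a common decision. The design problem is an optimization over functions of the data, so it is important to know how few parameters describe a good policy.

In static problems with conditionally independent observations, the parameters are thresholds on likelihood ratios [1], [2]. In Wald's sequential problem [3] there are two thresholds at each time, and the sensor continues while its belief lies between them. This remains true for several sensors that do not see each other's decisions [4].

Nayyar and Teneketzis [5] considered two observers that do see each other's decisions. They showed by example that Wald-type rules can be suboptimal. Their main result [5, Theorem 2] is that an observer who has not yet received a message has a best response with two stopping intervals, and hence four thresholds. They obtained the same count for one-way communication [6] and for general networks [7], and $2M$ thresholds for $M$-ary messages. Example 2 of [6] gives a four-threshold rule that beats the Wald-type rules in the one-way model. The computation of thresholds is studied in [8]. To our knowledge, no bound was known on the cost of using fewer than four thresholds in the problem of [5].

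We reduce the count from four to two and determine the worst-case price up to a logarithmic factor. Our policies, called *window policies*, have one stopping interval at each time. With a suitably extended deadline, they cost at most twice the optimum plus one time step. A finer bound compares them with observers who may transmit their *entire data record* on stopping. Thus the same two thresholds replace the $2M$ thresholds of an $M$-ary alphabet, with a loss independent of $M$. Conversely, three thresholds can lose a factor approaching two, so the count in [5] cannot be lowered without loss.

Two ingredients have a history. Encoding information in transmission times is familiar from communication complexity [9] and from sequential detection with a fusion center [10]. The quadratic accuracy of our quantizer is that of tangent approximation of convex functions [11] and of quantized priors [12], and logarithmically many levels appear in the multiplicative guarantees of [13]. The additional difficulty here is that stopping removes an observer. A change in timing can therefore change whose future observations the system retains.

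Section II formulates the problem, and Section III defines the policy classes. Section IV gives the lower bounds. Section V contains the main theorem, and Section VI concludes.

*Notation:* Superscripts index observers, subscripts index time, and $Y_{1:t}=(Y_1,\dots,Y_t)$. We write $P_h,E_h$ for probability and expectation given $H=h$, and $x^+=\max\{x,0\}$.

## II. Problem Formulation

The hypothesis $H\in\{0,1\}$ has prior probabilities $p_0,p_1>0$. Observers O1 and O2 see $Y^1_t$ and $Y^2_t$, $t\ge1$. Given $H$, all observations are independent. Each has a mass function or a density, which may vary with the observer and with time. If a model is specified only up to some time, we take later observations to be constant.

At time $t$, an active observer $i$ chooses $U^i_t\in\{0,1,b\}$ as a function of $Y^i_{1:t}$ and of both observers' decisions before $t$. The blank $b$ means that it continues. Otherwise it stops, at time $\tau^i=t$, with the *label* $0$ or $1$.

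The *finisher* is the observer that stops later, or O2 in case of a tie. Its label $D$ is the final decision. With $\tau^{\min}$ and $\tau^{\max}$ the smaller and larger stopping times, a pair of policies costs

$$
\mathcal J=E\big[K(\tau^{\min}-1)+k(\tau^{\max}-\tau^{\min})+J(D,H)\big].
$$

Here $K>k>0$, $J\ge0$ and $J(0,0)=J(1,1)=0$. Put $W=\max\{J(0,1),J(1,0)\}$.

*Problem P* [5]: Given a deadline $T\le\infty$, minimize $\mathcal J$ subject to $\tau^{\max}\le T$.

Let $\mathcal J^*_T$ be the infimum. Let $\mathcal J^{\rm full}_T$ be the infimum in the *full-disclosure* problem, where an observer also transmits all its observations when it stops. Then

$$\mathcal J^{\rm full}_T\le\mathcal J^*_T\le W/2 .$$

Forcing a pair of finite cost to stop by time $T$ adds at most $W\,P(\tau^{\max}>T)$ to its cost. Hence $\mathcal J^*_T\to\mathcal J^*_\infty$ and $\mathcal J^{\rm full}_T\to\mathcal J^{\rm full}_\infty$ as $T\to\infty$.

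## III. Information States and Threshold Rules

**Definition 1.** The *plan* of observer $i$ consists of the time $\sigma^i$ at which it stops, and the label it uses, if it receives only blanks. Its *response* is its behavior after the other observer has stopped. Its *private statistic* $X^i_t\in[0,1]$ is the density of $P_0$ with respect to $P_0+P_1$ on the record $Y^i_{1:t}$.

A plan depends only on the observer's own data, and $\tau^{\min}=\min\{\sigma^1,\sigma^2\}$. Until a message arrives, the posterior probability $\Pi^i_t$ of $H=0$ satisfies

$$
\frac{\Pi^i_t}{1-\Pi^i_t}=\frac{p_0P_0(\sigma^{3-i}\ge t)}{p_1P_1(\sigma^{3-i}\ge t)}\cdot\frac{X^i_t}{1-X^i_t}. \tag{1}
$$

Thresholds on the belief, as used in [5], are therefore also thresholds on $X^i_t$.

**Definition 2.** Consider a plan whose action at each time $t$ is a function of $X^i_t$.

1. It is *classical* if, at each time, the set on which it continues is an interval.
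2. It has *three thresholds* if, at each time, $[0,1]$ splits into at most four intervals on each of which the action is constant.
3. It is a *window plan* if there are intervals $\mathcal I^i_t$, possibly empty, and fixed labels $u^i_t$ such that

$$
U^i_t=\begin{cases}u^i_t&\text{if }X^i_t\in\mathcal I^i_t,\\ b&\text{otherwise.}\end{cases}
$$

A *window pair* has window plans and responses of Wald's two-threshold form. Each of its decisions thus uses at most two thresholds. Let $\mathcal J^{\rm win}_T$ be the infimum of the cost over window pairs. Let $\mathcal J^{\rm cl}_T$ and $\mathcal J^{(3)}_T$ be the infima over pairs with classical and three-threshold plans, with arbitrary responses.

Call a pair a *timing pair* if the label in each plan is a function of the stopping time alone. The next lemma is the concavity argument of [5] with one label available at each time.

**Lemma 1.** For every timing pair with a finite deadline, there is a window pair with the same deadline and no greater cost. Its windows can also be written as intervals of $\Pi^i_t$.

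*Proof:* See Appendix I.

## IV. Counterexamples

One family of instances gives all our lower bounds. Fix any $K>k>0$. The parameters are an even integer $N\ge2$, integers $n\ge1$ and $T\ge Nn/2+2$, and reals $A>0$ and $0<\epsilon\le1/10$. Put

$$
w=2N+4,\qquad \phi(a)=\frac{2a}{n(n+1)},\qquad
\lambda=\begin{cases}0&n=1,\\ Kn^2(n+1)/A&n\ge2.\end{cases}
$$

We require $\lambda\le1$. The priors are equal, and $J(0,1)=J(1,0)=W=A\epsilon^{-w}$.

Observations are constant except at times $1$ and $T$. In the table, $0\le y\le2N$, $0\le j\le w-1$, $1\le a\le n$ and $1\le c\le n-1$.

| Observation | Symbol | $P_0/(1-\epsilon)$ | $P_1/(1-\epsilon)$ |
|---|---|---|---|
| $Y^1_1$ | $y$ even | $\epsilon^y$ | $\epsilon^{2N+2-y}$ |
| $Y^1_1$ | $(y,a)$, $y$ odd | $\epsilon^y\phi(a)$ | $\epsilon^{2N+2-y}\phi(n+1-a)$ |
| $Y^2_1$ | $z\in\{0,2\}$ | $\epsilon^z$ | $\epsilon^{3-z}$ |
| $Y^1_T$ | $j$ odd | $\epsilon^j$ | $\epsilon^{w-1-j}$ |
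| $Y^2_T$ | $j$ even | $\epsilon^j$ | $\epsilon^{w-1-j}$ |
| $Y^2_T$ | $(j,c)$, $j$ odd | $\frac\lambda2\epsilon^j\phi(n+\frac12-c)$ | $\frac\lambda2\epsilon^{w-1-j}\phi(c+\frac12)$ |

For each observation and each hypothesis, the listed probabilities sum to less than one. The remaining mass goes to a *revealing* symbol that occurs only under that hypothesis. We call the symbols in the first two rows the *even types* and *odd types* of O1.

**Theorem 1.** For every $K>k>0$, this family contains instances with the following properties.

1. For any $\delta>0$, there is an instance with $\mathcal J^*_T\ge K/\delta$ and $\mathcal J^{(3)}_\infty\ge(2-\delta)\mathcal J^*_T$.
2. For any $C$, there is an instance with $\mathcal J^{\rm cl}_\infty\ge C(\mathcal J^*_T+K)$.
3. For any $C$, there is an instance with $T=4$ and $\mathcal J^{(3)}_4\ge C(\mathcal J^*_4+K)$.
4. For any even $N$ and any $n\ge2$ with $Nn\ge20$, there is an instance with $\log(W/K)=O(N\log(Nn))$ and
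$$
KNn/5\le\mathcal J^*_T\le5KNn^3,\qquad \mathcal J^{\rm win}_\infty-\mathcal J^*_T\ge KNn/8 .
$$

*Proof:* See Appendix II.

*Discussion:* An odd type needs O2's late observation, so O2 cannot leave until every odd type has had its turn to stop. An even type needs O1's late observation when $z=2$, so it must outlast that symbol. The common outcome $(y,z)=(0,0)$ therefore waits while all the rare odd types are ruled out.

For $n=1$, odd and even types alternate along the belief axis. Four thresholds release two odd types per step, three thresholds release one, and a classical rule releases none.

## V. Parametric Characterization of Near-Optimal Policies

Theorem 1 shows what a guarantee with fewer than four thresholds must allow: some loss, a later deadline, and rules that are not classical. We now prove such a guarantee. We need a quantization lemma.

**Lemma 2.** Let $g$ be concave on $[0,1]$ with $0\le g(x)\le W\min\{x,1-x\}$, and let $n,\ell\ge1$ be integers. Then $[0,1]$ can be partitioned into at most $4n\ell$ intervals so that every probability measure $\mu$ carried by one of them, with mean $\bar x$, satisfies

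$$
g(\bar x)\le\int g\,d\mu+\frac1{n^2}\Big(\int g\,d\mu+W2^{-\ell}\Big).
$$

*Proof:* See Appendix III.

**Theorem 2.** For every instance of Problem P and every $T\le\infty$,

$$
\mathcal J^{\rm win}_{2T}\le2\mathcal J^*_T+K. \tag{2}
$$

Moreover, for all integers $n,\ell\ge1$,

$$
\mathcal J^{\rm win}_{T+16n\ell}\le\mathcal J^{\rm full}_T+16n\ell K+\frac{3\mathcal J^{\rm full}_T+6W2^{-\ell}}{n^2}. \tag{3}
$$

*Proof:* By the convergence noted in Section II, we may assume $T<\infty$. By Lemma 1, it suffices to construct timing pairs.

To prove (2), take any pair with deadline $T$. An observer that planned to stop at $\sigma$ with label $u$ now plans to stop at $2\sigma-1+u$ with label $u$. The label is determined by the parity of the time, and the receiver can decode $(\sigma,u)$.

If $\sigma^1\ne\sigma^2$, the finisher is unchanged. It runs its old response on its own observations and announces the result as soon as both the result and the message are available. If $\sigma^1=\sigma^2$ and the labels agree, the observers again stop together. If $\sigma^1=\sigma^2$ and the labels differ, the later observer recognizes the tie and announces O2's old label at time $2\sigma^1$.

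In all cases the final decision is unchanged and is made by time $2T$. The operating cost is at most twice the old one plus $K$. This proves (2).

To prove (3), take a full-disclosure pair with deadline $T$ and cost $\mathcal J$. Put $m=8n\ell$ and $\eta=W2^{-\ell}$.

*Step 1: A lower bound on $\mathcal J$.* Divide time into blocks of length $m$. Let $B^i=\lceil\sigma^i/m\rceil$ and $B=\min\{B^1,B^2\}$. Observer $i$ is *due* in block $j$ if $B^i=j$.

For each $j$, define on $\{B^i\ge j\}$ a *weight* $x^i=(X^i_{jm},1-X^i_{jm})$ and a *rank* $r^i$. The rank is $\sigma^i$ if the observer is due and $\infty$ otherwise. Both are functions of $Y^i_{1:jm}$. On $\{B=j\}$ the finisher is $F(r^1,r^2)$, which equals $2$ if $r^1\le r^2$ and $1$ otherwise.

For $a\in\mathbb R_+^2$, let

$$
V^i_t(a)=\min_{(\nu,D)}\sum_hp_ha_hE_h\big[k(\nu-t)+J(D,h)\big].
$$

The minimum is over sequential tests based on $Y^i_{t+1},Y^i_{t+2},\dots$ with $t\le\nu\le\max\{t,T\}$. It is attained by Wald's finite-horizon test. As a minimum of linear functions, $V^i_t$ is concave. Immediate decisions show that $0\le V^i_t(a)\le W\min\{a_0,a_1\}$.

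Let $Q^i=P_0+P_1$ on the data of observer $i$, a measure of mass $2$. With weights multiplied componentwise, put

$$
R_0=\sum_j\iint_{\{B=j\}}V^{F(r^1,r^2)}_{jm}(x^1x^2)\,dQ^1dQ^2. \tag{4}
$$

The operating cost is at least $Km(B-1)+k(\tau^{\max}-Bm)^+$. Once both records through time $Bm$ are fixed, $(\max\{\tau^{\max},Bm\},D)$ is one of the tests defining $V^F_{Bm}$. Therefore

$$
\mathcal J\ge Km\,E[B-1]+R_0. \tag{5}
$$

*Step 2: Quantizing weights and ranks together.* For each block $j$, define

$$
g_j(x)=\min_r\int_{\{B^2\ge j\}}V^{F(r,r^2)}_{jm}\big((x,1-x)\,x^2\big)\,dQ^2,
$$

where $r$ ranges over the times in the block. This function is concave. Each component of the weight $x^2$ has integral at most one, so $0\le g_j(x)\le W\min\{x,1-x\}$. The contribution of $\{B^1=j,\ B^2\ge j\}$ to (4) is at least $\int_{\{B^1=j\}}g_j(X^1_{jm})\,dQ^1$.

Apply Lemma 2 to $g_j$, and split $\{B^1=j\}$ into at most $4n\ell$ *cells* according to the interval containing $X^1_{jm}$. On each cell, replace the weight by its $Q^1$-average $(\bar x,1-\bar x)$, and replace the rank by a minimizer in $g_j(\bar x)$. Null cells receive arbitrary values.

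A cell of mass $q$ now contributes $q\,g_j(\bar x)$. Contributions in which O1 is not due are unchanged. The cells of all blocks have total mass $2$, so the new value $R_1$ of (4) satisfies

$$R_1\le R_0+(R_0+2\eta)/n^2 .$$

Repeat the operation for O2, using the new weights and ranks of O1. Averaging preserved the integrals of O1's weights, so Lemma 2 applies again. The resulting value $R_2$ satisfies $R_2+2\eta\le(1+n^{-2})^2(R_0+2\eta)$. Hence

$$
R_2\le R_0+(3R_0+6\eta)/n^2. \tag{6}
$$

*Step 3: Sending cells by timing.* The two observers have at most $m$ cells in block $j$ altogether. List these by increasing rank, with O1's cells first among equal ranks. Assign them the times $jm+1,jm+2,\dots$ in that order. Each observer plans to stop, with label $0$, at the time assigned to its cell. It knows this time at the end of the block in which it is due.

The first stop occurs at some $\tau'\in(Bm,Bm+m]$. The observer left active is $F(r^1,r^2)$, computed with the new ranks. It reads $B$ and the sender's cell from $\tau'$, so it knows both new weights. It applies the optimal test for $V^F_{Bm}(x^1x^2)$ to its observations after $Bm$. If that test ends at time $\nu$, it announces the result at time $\max\{\nu,\tau'+1\}$.

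The choice of test depends on a due observer's record only through its cell. The cost of a fixed test is linear in each weight. Thus $E[k(\nu-Bm)+J(D,H)]=R_2$.

The operating cost is at most

$$K(Bm+m-1)+k+k(\nu-Bm).$$

So this timing pair costs at most $Km\,E[B+1]+R_2$. It ends by time $Bm+m+1\le T+2m$. By (5) and (6), its cost is at most $\mathcal J+2mK+(3\mathcal J+6\eta)/n^2$. Taking the infimum over $\mathcal J$ proves (3). ∎

**Corollary 1.** If $\mathcal J^*_T\ge K$ and $\ell=\lceil\log_2(2W/\mathcal J^*_T)\rceil$, then

$$
\mathcal J^{\rm win}_\infty-\mathcal J^*_T\le\min\Big\{\mathcal J^*_T+K,\ 38\big(\ell^2K^2\mathcal J^*_T\big)^{1/3}\Big\}. \tag{7}
$$

Also, whenever $W\ge K$, we have $\mathcal J^{\rm win}_\infty\le\mathcal J^{\rm full}_T+37(K^2W)^{1/3}$.

*Proof:* The first term in (7) comes from (2). It is the smaller term when $\ell K>\mathcal J^*_T$. Otherwise, (3) bounds the difference by $16n\ell K+6\mathcal J^*_T/n^2$, and we take $n=\lceil(\mathcal J^*_T/(\ell K))^{1/3}\rceil$. For the last assertion, use (3) with $\ell=1$ and $n=\lceil(W/K)^{1/3}\rceil$, together with $\mathcal J^{\rm full}_T\le W/2$. ∎

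For fixed i.i.d. observations and $W\to\infty$, both $\ell$ and $\mathcal J^*_\infty$ grow like $\log W$. Then (7) gives only a constant factor. A different choice of cells does much better.

**Theorem 3.** Suppose each observer's observations are i.i.d. given $H$. Suppose its two laws are distinct and mutually absolutely continuous, and that their log-likelihood ratio has finite variance under both hypotheses. Fix these laws, the prior, $K$ and $k$, and let $J(0,1)=J(1,0)=e^L$. As $L\to\infty$,

$$
\mathcal J^{\rm full}_\infty=\Theta(L),\qquad \mathcal J^{\rm win}_\infty\le\mathcal J^{\rm full}_\infty+O(L^{1/4}).
$$

*Proof:* See Appendix IV.

*Discussion:* By part 1 of Theorem 1, the factor $2$ in (2) is best possible, and a third threshold would not improve it. In the instances of part 4,

$$(\ell^2K^2\mathcal J^*_T)^{1/3}=O\big(KNn\log^{2/3}(Nn)\big),\qquad Nn\le5\mathcal J^*_T/K .$$

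So the second term in (7) is sharp up to a factor $O(\log^{2/3}(\mathcal J^*_T/K))$. Since $N$ and $n$ vary independently, this covers the dependence on both $\ell$ and $\mathcal J^*_T$.

Part 2 of Theorem 1 and (2) together show that window pairs can beat classical pairs by an arbitrary factor, although both use two thresholds.

## VI. Conclusions

Four thresholds are necessary in general for exact optimality in Problem P. When the deadline can be extended, a single stopping interval per step achieves the guarantees (2), (3) and (7) for all observation laws. Our lower bounds use time-varying laws, and we do not know whether the exponent $1/4$ in Theorem 3 is optimal. The proofs establish that good window pairs exist, but do not give an efficient algorithm for finding them. We have not treated the networks of [7].

## Appendix I: Proof of Lemma 1

Fix O1's policy and the labels $u^2_t$. Let $a=(a_0,a_1)$ be the likelihoods of O2's record at time $t$.

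If O2 stops at $t$, its expected total cost on $\{\sigma^1\ge t\}$, weighted by $p_ha_h$ and summed over $h$, is a linear function $\Lambda_t(a)$. This follows from conditional independence. If O2 continues, let $G_t(a)$ be the corresponding cost on $\{\sigma^1=t\}$ under an optimal response. It is a minimum of linear functions.

The dynamic program for O2 is $v_T=\Lambda_T$ and $v_t=\min\{\Lambda_t,C_t\}$, where

$$
C_t(a)=G_t(a)+\int v_{t+1}\big(a_0f_0(y),a_1f_1(y)\big)\,dy .
$$

Here $f_h$ is the density of $Y^2_{t+1}$ under $P_h$, and the integral is a sum in the discrete case. By induction, $v_t$ and $C_t$ are concave and positively homogeneous. The stopping set $\{\Lambda_t\le C_t\}$ is therefore a convex cone, which corresponds to an interval of $X^2_t$.

Replace O2's policy by this best response. Then fix it and do the same for O1. Both plans are now window plans, and the cost has not increased.

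Let $t_0\le T$ be the first time, if any, at which one of the four numbers $P_h(\sigma^i\ge t_0)$ vanishes. The event that both observers are still active at $t_0$ is then null or determines $H$. Let both plans stop at $t_0$ with that value as label. This cannot increase the cost. Before $t_0$, equation (1) makes $\Pi^i_t$ strictly increasing in $X^i_t$, so the windows are belief intervals.

Finally, replace each response by the optimal Wald test for the resulting posterior. ∎

## Appendix II: Proof of Theorem 1

An *outcome* consists of the two first symbols and one observer's symbol at time $T$. Suppose its indices are $y,z,j$, and put $s=y+z+j$. Apart from the factors involving $\phi$ and $\lambda$, its probabilities under $P_0$ and $P_1$ are

$$
(1-\epsilon)^3\epsilon^{s}\qquad\text{and}\qquad(1-\epsilon)^3\epsilon^{2w-s}. \tag{8}
$$

Let $R=\frac W2\sum\min\{P_0,P_1\}$, summed over outcomes made of an odd type, a symbol $z$, and a value of $Y^2_T$. Fix one of the $2N$ pairs $(y,z)$ with $y$ odd. By (8), the even $j$ contribute at most $\frac A2\cdot\frac{2\epsilon}{1-\epsilon^2}\le\frac32A\epsilon$ to $R$. The odd $j$ contribute at most $A\lambda$. Hence

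$$
R\le NA(3\epsilon+2\lambda). \tag{9}
$$

*A good pair.* If O2's first symbol is revealing, O2 announces $H$ at time $1$, and O1, if still active, repeats it at time $2$. Otherwise O2 plans to send $z/2$ at time $Nn/2+1$. O1 sends its $Nn$ odd types as distinct messages, two per step, at times $1,\dots,Nn/2$. With any other symbol it plans to wait until $T$. If O1 learns that $(y,z)=(0,0)$, it declares $0$ at once. In all remaining cases the finisher makes the Bayes decision at time $T$.

Under $P_0$, the event $(y,z)=(0,0)$ has probability at least $1-2\epsilon$. Under $P_1$, O2's first symbol is revealing with probability at least $1-2\epsilon$. So the expected operating cost is at most $KNn/4+k+2\epsilon KT$.

Errors on odd types cost $R$. Each of the $2(N+1)$ pairs $(y,z)$ with $y$ even contributes at most $\frac32A\epsilon$. This includes $(0,0)$, whose $P_1$-probability is at most $\epsilon^{w+1}$. Therefore

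$$
\mathcal J^*_T\le R+KNn/4+K+\epsilon(2KT+5NA). \tag{10}
$$

*Constraints on any good pair.* Consider a pair with any deadline at least $T$. Before time $T$, a plan depends only on the first symbol. Call $\min\{\sigma^i,T\}$ the *departure time* of that symbol.

Say that a *conflict* occurs if two outcomes $E_0,E_1$, possibly equal, receive the same final decision while $P_h(E_h)\ge(1-\epsilon)^3\epsilon^w/n^2$ for $h=0,1$. A conflict costs at least $A/(4n^2)$. Note that $\phi(a)\ge n^{-2}$ for $1\le a\le n$.

*Claim.* A pair with cost below $A/(4n^2)$ has the following properties.

- (a) If a symbol $z$ departs before $T$, every odd type departs strictly earlier.
- (b) If an even type departs before $T$, then $z=2$ departs strictly earlier.
- (c) Odd types that depart at the same time before $T$, with the same label, have the same $y$.

*Proof of claim.* If (a) fails for $(y,a)$ and $z$, the final decision on these symbols depends only on $Y^1_T$. The odd symbol $j=w-y-z$ gives a conflict, by (8).

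If (b) fails for $y$, the final decision on $(y,2)$ depends only on $Y^2_T$. The even symbol $j=w-y-2$ gives a conflict.

Suppose (c) fails for $y<y'$. By (a), O2 is the finisher on both types when $z=2$, and it cannot tell them apart. The even symbol $j=w-y-3$ gives $s=w-1$ for $y$ and $s\ge w+1$ for $y'$. This is a conflict. In all three cases $0\le j\le w-1$, so the claim is proved.

Let $d$ be the last departure time of an odd type, and put

$$\Theta_0=\min\{A/(4n^2),\ KT/4\}.$$

Assume the cost is below $\Theta_0$. If $d=T$, then by (a) and (b) no symbol $z$ and no even type departs before $T$. The event $(y,z)=(0,0)$ then costs at least $\frac12(1-\epsilon)^2K(T-1)\ge KT/4$, a contradiction.

Thus $d<T$. By (a) and (b), all symbols $z$ and all even types depart after $d$. The operating cost is therefore at least $\frac12(1-\epsilon)^2Kd$.

Group the odd types by their message, meaning time and label, and let $v$ be the number of groups. By (c), $y$ is constant on each group. Take consecutive members $(y,a)$ and $(y,a')$ of a group, with $a<a'$. Combine each with $z=2$ and $Y^2_T=(j,c)$, where $j=w-y-2$ and $c=a$. For $\alpha\in\{a,a'\}$, the outcome with type $(y,\alpha)$ has

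$$
P_0-P_1=(1-\epsilon)^3\epsilon^w\lambda\,\frac{2\alpha-2a-1}{n^2(n+1)} .
$$

The two differences have opposite signs, but the final decisions agree. This adds at least $(1-\epsilon)^3K/2$ to the error cost beyond $R$. There are $Nn-v$ consecutive pairs, and they use distinct outcomes. Hence

$$
\mathcal J\ge R+\tfrac12(1-\epsilon)^3K(Nn-v+d). \tag{11}
$$

For $n=1$ we have $v=N$, and (11) holds as well.

Every pair has $v\le2d$, and a window pair has $v\le d$. When $n=1$, the statistic $X^1_t$ is strictly decreasing in $y$ for $t<T$. At each time $t\le d$, every odd type lies between two even types that receive a blank. Releasing two odd types thus requires five intervals, so three-threshold plans also have $v\le d$. A classical plan can release no odd type, which contradicts $d<T$.

Since $v\le Nn$, we obtain

$$
\begin{aligned}
\mathcal J^*_T&\ge\min\{\Theta_0,\ R+(1-\epsilon)^3KNn/4\},\\
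\mathcal J^{\rm win}_\infty&\ge\min\{\Theta_0,\ R+(1-\epsilon)^3KNn/2\}.
\end{aligned} \tag{12}
$$

For $n=1$, the second bound also holds for $\mathcal J^{(3)}_\infty$, and $\mathcal J^{\rm cl}_\infty\ge\Theta_0$.

*Part 1.* Take $n=1$, $T=2N$ and $A=2KN$, so that $\Theta_0=KN/2$. In (9), (10) and (12), choose $N$ large and then $\epsilon$ small.

*Part 2.* Take $n=1$, $N=2$, $A=KT$ and $\epsilon=1/T$, with $T$ large. Then $\mathcal J^*_T\le20K$, while $\mathcal J^{\rm cl}_\infty\ge KT/4$.

*Part 3.* Take $n=1$, $N=T=4$ and $\epsilon=K/A$, with $A$ large. Then $\mathcal J^*_4\le35K$. Suppose a three-threshold pair with deadline $4$ costs less than $A/4$, so that the claim applies. If $d<4$, the counting above gives $4=v\le d$, which is impossible. So $d=4$, and on $(y,z)=(0,2)$ both observers stop at time $4$. O2 decides, and its symbol $j=w-2$ gives a conflict. Hence $\mathcal J^{(3)}_4\ge A/4$.

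*Part 4.* Put $G=Nn^3$, and take $T=20G$, $A=20KGn^2$ and $\epsilon=1/(200G^2)$. Then

$$\lambda\le1,\qquad\Theta_0=5KG,\qquad\epsilon(2KT+8NA)\le K,\qquad R\le3KG+K .$$

Now (10) and (12) give

$$
KNn/5\le\mathcal J^*_T\le R+KNn/4+2K\le5KG,\qquad \mathcal J^{\rm win}_\infty\ge R+0.49KNn .
$$

For $Nn\ge20$ the gap is at least $KNn/8$. Finally, $\log(W/K)=\log(20Gn^2)+w\log(200G^2)=O(N\log(Nn))$. ∎

## Appendix III: Proof of Lemma 2

The assumptions give $g(0)=g(1)=0$ and a nonincreasing choice of supergradients $s(x)\in[-W,W]$. Split $[0,\frac12]$ into $[0,2^{-\ell}]$ and $\ell-1$ intervals $(a,2a]$ with $a\le\frac14$. Split $(\frac12,1]$ symmetrically. Define the *size* of an interval as its length times the oscillation of $s$ on it.

The two end intervals have size at most $2W2^{-\ell}$. On $[a,2a]$, the minimum of $g$ is $\gamma=\min\{g(a),g(2a)\}$. Concavity gives $g(a)\le\frac32\gamma$, $g(2a)\le2\gamma$, and

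$$-\frac{g(2a)}{1-2a}\le s(x)\le\frac{g(a)}a .$$

So this interval has size at most $\frac52\gamma$. The mirror intervals are treated in the same way.

Cut each of the $2\ell$ intervals into $n$ parts of equal length. Also cut it according to which of $n$ equal subranges contains $s(x)$. Since $s$ is monotone, the common refinement has at most $2n-1$ intervals. Each has at most $n^{-2}$ times the original size.

Let $\mu$ be carried by one of these intervals. Integrating $g(\bar x)\le g(x)+s(x)(\bar x-x)$ gives

$$g(\bar x)-\int g\,d\mu\le\big|\mathrm{Cov}_\mu(s(x),x)\big| .$$

The covariance is at most a quarter of the size. Since $\gamma\le\int g\,d\mu$, the lemma follows. ∎

## Appendix IV: Proof of Theorem 3

Constants may depend on the fixed data but not on $L$. Let $S^i_{h,t}$ be the log-likelihood ratio of $Y^i_{1:t}$ in favor of $h$, and put $I^i_h=E_hS^i_{h,1}>0$.

We use Lorden's bound [14]: a random walk with increments $\xi$ of mean $I>0$ reaches a level $c\ge0$ in expected time at most $c/I+E[(\xi^+)^2]/I^2$.

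Stopping O1 at once and letting O2 run Wald's test with boundaries $\pm L$ shows that $\mathcal J^{\rm full}_\infty=O(L)$. Choose a full-disclosure pair with a finite deadline and cost $\mathcal J\le\mathcal J^{\rm full}_\infty+1$. It has $E_h\tau^{\max}=O(L)$ and error probabilities $\alpha_h=O(Le^{-L})$.

*Step 1: A grid.* Place grid points with spacing at most $L^{1/4}$ on $[-\sqrt L,\sqrt L]$. For $r=0,1,\dots$, use spacing at most $4^rL^{1/4}$ on $2^r\sqrt L\le|x|\le2^{r+1}\sqrt L$, until $[-L,L]$ is covered. Include all endpoints. This can be done with $M=\Theta(L^{1/4})$ points.

Let $q(x)$ be the largest grid point not exceeding $x$, or $-\infty$ if there is none. For all real $x$,

$$
\min\{x-q(x),L\}\le L^{1/4}(1+x^2/L). \tag{13}
$$

Put $m=4(M+1)$, and define $B^i$, $B$ and the finisher $F$ as in the proof of Theorem 2.

*Step 2: A lower bound.* Put $\nu=\max\{\tau^{\max},Bm\}$ and

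$$S_h=S^1_{h,Bm}+S^2_{h,Bm},\qquad Z_h=S_h+S^F_{h,\nu}-S^F_{h,Bm}.$$

Then $Z_h$ is the log-likelihood ratio of both records through $Bm$ together with the finisher's record through $\nu$. These data determine $D$. A change of measure gives

$$
P_h(Z_h\le L-u)\le\min\{1,\ \alpha_h+e^{L-u}\alpha_{1-h},\ e^{L-u}\}.
$$

Integrating over $u\ge0$ yields $E_h(L-Z_h)^+=O(\log L)$. Since $E_hZ_h\le(I^1_h+I^2_h)(E_h\tau^{\max}+m)$, it follows that $\mathcal J^{\rm full}_\infty=\Theta(L)$.

Let $\mathcal F$ denote the two records through $Bm$. Wald's identity and the nonnegativity of $\nu-Bm$ give

$$
I^F_hE_h[\nu-Bm\mid\mathcal F]\ge(L-S_h)^+-E_h[(L-Z_h)^+\mid\mathcal F].
$$

Consequently

$$
\mathcal J\ge Km\,E[B-1]+\sum_hp_hE_h\Big[\frac{k}{I^F_h}(L-S_h)^+\Big]-O(\log L). \tag{14}
$$

*Step 3: A timing pair.* At a block end $t$, observer $i$ forms a *guess* $h$ with $S^i_{h,t}\ge0$, taking $h=0$ on ties. It computes

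$$
\Delta^i_h=S^i_{h,t}-tI^i_h,\qquad \zeta^i=\big(tI^i_h+q(\Delta^i_h)\big)^+ .
$$

Thus $0\le\zeta^i\le S^i_{h,t}$. The cell of a due observer is $(h,q(\Delta^i_h))$, so each block has at most $m$ cells in total.

Before the test begins, give each cell an independent random rank. For a cell with guess $h$, draw the rank from the $P_h$-law of $\sigma^i$ given that block and that cell. Null cells get arbitrary ranks. Schedule the cells as in Step 3 of the proof of Theorem 2, and let $F'$ be the new finisher.

The finisher knows both guesses and both values $\zeta^i$ at time $Bm$. If the guesses agree, it gives the guessed hypothesis the initial score $\zeta^1+\zeta^2$. All other initial scores are zero. To the score of each hypothesis it adds the log-likelihood ratio, in favor of that hypothesis, of its own observations after $Bm$. It selects the first hypothesis whose score reaches $L$.

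An error requires one of two likelihood ratios in favor of the false hypothesis to reach $e^L$. One is that of the new observations alone. The other is that of the new observations together with $\mathcal F$. Both are nonnegative martingales of mean one under the true hypothesis. The error probability is thus at most $2e^{-L}$, and errors cost at most $2$.

*Step 4: Its cost.* Let $\mathcal A_h$ be the event that both guesses at time $Bm$ equal $h$. Let $\rho<1$ be the larger of the two Hellinger affinities $E_he^{-S^i_{h,1}/2}$. Markov's inequality gives

$$P_h(\mathcal A_h^c)\le2\sum_{t\ge m}\rho^t=O(1/L).$$

By Lorden's bound, $\mathcal A_h^c$ contributes $O(1)$ to the expected length of the final test under $P_h$.

On $\mathcal A_h$, the vectors $(\zeta^1,\zeta^2,F')$ and $(\zeta^1,\zeta^2,F)$ have the same $P_h$-law after averaging over ranks. Indeed, if only one observer is due, then $F'=F$. If both are due, then given their cells, $\sigma^1$ and $\sigma^2$ are independent with exactly the laws used to draw the ranks.

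Using Lorden's bound again, the average cost of the timing pair is at most

$$
Km\,E[B+1]+\sum_hp_hE_h\Big[\frac k{I^F_h}(L-\zeta^1-\zeta^2)^+;\ \mathcal A_h\Big]+O(1). \tag{15}
$$

On $\mathcal A_h$, with $\Delta^i_h$ evaluated at time $Bm$,

$$
(L-\zeta^1-\zeta^2)^+\le(L-S_h)^++\sum_i\min\{\Delta^i_h-q(\Delta^i_h),L\}.
$$

Since $Bm$ is a bounded stopping time of the joint observations, Wald's second identity gives

$$E_h(\Delta^i_h)^2=\mathrm{Var}_h(S^i_{h,1})\,E_h[Bm]=O(L).$$

By (13) and (14), the quantity (15) is at most $\mathcal J+O(L^{1/4})$.

Some fixed choice of ranks does at least as well as the average. Truncate its responses at a large finite deadline, adding at most $1$ to the cost, and apply Lemma 1. ∎
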